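# Minimum time for full charging of an Ising spin chain quantum battery by a strong field with amplitude and phase control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an open chain of $N$ spins-1/2 with uniform, always-on Ising coupling $J$ can be driven from the spin-down to the spin-up state. The only control is a transverse field common to all spins, with amplitude at most $\Omega_0$ and no restriction on how fast its amplitude and phase vary. For strong fields, $\Omega_0\ge CN^{13}J$, we determine the minimum time for exact full charging up to a logarithmic factor:

$$cN/\Omega_0\le T_N\le C(N/\Omega_0)\log^3(\Omega_0/J),$$

with absolute constants $c,C$. The upper bound needs only $\Omega_0\ge CN^3J$. Thus an arbitrarily weak coupling slows full charging by a factor at least proportional to $N$, while the exponentially many unwanted amplitudes can all be cancelled at little further cost. For $\Omega_0\ge CN^{13}J$, charging with error $\delta\le1/2$ takes time $\min\{N,\log(1/\delta)\}/\Omega_0$, up to powers of $\log(\Omega_0/J)$.

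## I. Introduction

Quantum batteries (QBs) store energy in the excited states of microscopic systems [1,2], and spin chains driven by a uniform field are among their basic many-body models [3]. A central question is how the charging time scales with the number of spins. General bounds on power and speed [4,5] limit how much interactions can help. They leave open how much a coupling that cannot be switched off can hinder complete charging.

Optimal control has been applied to this question for one qubit [6] and for an Ising pair. For the pair, Evangelakos, Paspalakis and Stefanatos [7] reduced the problem with a fixed-phase field to a single qubit. They found bang-singular-bang protocols whose full charging time tends to $\pi/J$ as $\Omega_0$ grows, and they posed two further problems: arbitrary phase, and longer chains. They later found that with phase control the time for the pair tends to zero [8]. For a chain with phase control there is no such low-dimensional reduction, and full charging imposes exponentially many equations on two control functions.

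The closest work on chains concerns universality under global control. It either gives no time bound [9] or uses site-dependent static terms and allows an error [10]. Shaped pulses [11] and dynamically corrected gates [12] cancel an unwanted coupling to a prescribed finite order. Cancellation to all orders is known to fail in certain two-level problems where the error strength varies continuously [13,14]. To our knowledge, the size dependence of the full charging time of a chain with known coupling has not been determined.

Here we determine it, up to logarithms, for open chains and strong fields. For the lower bound we compare the two-flip amplitudes obtained by evolving forward from the empty battery and backward from the full one. We contract the evolution along the chain, as in Ref. [15], and adapt the gluing of Weyl functions used for reflectionless canonical systems [16].

For the upper bound we follow an adiabatic sweep by $N$ short loops. The construction draws on exponential averaging [17], on using symmetry to remove obstructions to local controllability [18], on addressing a chain through its ends [19], and on correcting modes in stages [20]. The key point is that the sweep error and the errors we can correct both decrease exponentially with the number of wrong spins.

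Section II formulates the problem and states the theorem. Section III derives the lower bound, Sec. IV constructs the pulses, and Sec. V assembles them and completes the proof. Section VI concludes. Three lemmas are proved in the appendices.

## II. Charging a spin-chain quantum battery as an optimal control problem

In the normalization of Ref. [7], the Hamiltonian is $\hat H_0+\hat H_1(t)$, with

$$\hat H_0=\frac{\Omega_z}{4}\sum_{j=1}^NZ_j+\frac J2\sum_{j=1}^{N-1}Z_jZ_{j+1},\qquad \hat H_1=\frac14\sum_{j=1}^N[\Omega_x(t)X_j+\Omega_y(t)Y_j].$$

Here $\boldsymbol\sigma_j=(X_j,Y_j,Z_j)$ are Pauli matrices and $J>0$. The controls are measurable and satisfy $\Omega_x^2+\Omega_y^2\le\Omega_0^2$.

The battery starts in the spin-down state $|\mathbf 0\rangle=|0\rangle^{\otimes N}$, and the target is $|1\rangle^{\otimes N}$. For $\Omega_z>4J$ these are the lowest and highest levels of $\hat H_0$. The *error* of a protocol is the norm distance of its final state from the target, minimized over the global phase. Let $T_N(\delta)$ be the infimum of the durations with error at most $\delta$, and let $T_N=T_N(0)$.

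**Theorem.** *There are absolute constants $c,C>0$ such that the following hold for all $N\ge2$ and all $\Omega_z$, with $g=J/\Omega_0$.*

*(a) For every $g>0$, we have $\Omega_0T_N\ge c\min\{N,g^{-1/13}\}$.*

*(b) If $g\le cN^{-3}$, then $\Omega_0T_N\le CN\log^3(1/g)$.*

*(c) If $g\le cN^{-13}$ and $0<\delta\le1/2$, then*

$$c\min\Big\{N,\frac{\log(1/\delta)}{\log(1/g)}\Big\}\le\Omega_0T_N(\delta)\le C\min\Big\{N\log^3\frac1g,\ \log\frac1\delta\,\log\frac1g\Big\}.$$

For comparison, uncoupled spins are fully charged in time $2\pi/\Omega_0$. Below, $c$ and $C$ may change from line to line, and the constants in $O(\cdot)$ are absolute.

We first restate the problem in terms of curves on the sphere. Let $u(t)$ be the propagator of one uncoupled spin, and write $u^\dagger Zu=\mathbf n(t)\cdot\boldsymbol\sigma$. Then $\mathbf n(0)=\hat z$ and $|\dot{\mathbf n}|=\frac12(\Omega_x^2+\Omega_y^2)^{1/2}$. Conversely, every Lipschitz curve starting at $\hat z$ arises in this way. The field is read off from the solution of

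$$i\dot u=u\,(\Omega_z\mathbf n/4-\mathbf n\times\dot{\mathbf n}/2)\cdot\boldsymbol\sigma .$$

Measure time in units of $2/\Omega_0$, so that the duration is $L=\Omega_0T/2$. A protocol is then a curve with $|\dot{\mathbf n}|\le1$. In the frame moving with $u^{\otimes N}$,

$$i\dot\psi=H(\mathbf n(t))\psi,\qquad H(\mathbf n)=g\sum_j(\mathbf n\cdot\boldsymbol\sigma_j)(\mathbf n\cdot\boldsymbol\sigma_{j+1}).\tag{1}$$

The target becomes $|0'\rangle^{\otimes N}$, where $|0'\rangle$ is the $+1$ eigenvector of $\mathbf n(L)\cdot\boldsymbol\sigma$. If $\mathbf n(L)=-\hat z$, the target is $|\mathbf 0\rangle$ itself.

We write $H_Z=H(\pm\hat z)$ and $\Pi_m$ for the projector on states with $m$ spins in $|1\rangle$. The rotation about $\hat z$ is $R_\varphi=\sum_me^{-im\varphi}\Pi_m$. The reflection $\mathcal M$ of the chain commutes with every $H(\mathbf n)$.

## III. Derivation of the speed limit

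In the laboratory frame $|d\langle Z_1\rangle/dt|\le1$, so an error of at most $1/2$ requires $L\ge1$.

**Proposition 1.** *There is an absolute constant $C_*$ with the following property. If $L\ge1$, $N\ge C_*L$ and $g\le(C_*L)^{-13}$, then every protocol of duration $L$ has error $\delta>0$. If also $NgL\le1/4$, then $\delta>g^{C_*L}$.*

We use the following stable version of Cauchy's estimate, proved in Appendix A.

**Lemma 1.** *For every $C_0$ there is $C_1\ge1$ such that the following holds. Let $\rho\ge32$, $\eta=\rho^{-4}$, and let $\nu\ge C_1\rho$ be an integer. Suppose that $f_1,f_2$ are meromorphic in $|z|<16\rho$, vanish at $0$, and satisfy:*

*(i) $|f_j|\le2$ on the disc $|z|\le1/4$ and on the set $\{|z|\le\rho,\ (-1)^j\operatorname{Re}z\ge\eta\}$;*

*(ii) there are $D_j$ with $D_j(0)=1$ such that $D_j$ and $D_jf_j$ are analytic and bounded by $e^{C_0\rho}$ in $|z|<16\rho$;*

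*(iii) their Taylor coefficients of each order up to $\nu$ differ by at most $\rho^{-3\nu}$.*

*Then $|f_1'(0)|\le C_1/\rho$.*

*Proof of Proposition 1.* Let $C_0$ be the absolute constant obtained in Step 5, and set

$$\rho=32C_1L,\qquad \nu=\lceil C_1\rho\rceil,\qquad\varepsilon=\sqrt{gL}.$$

For large $C_*$ we have $N\ge C_*L\ge6\nu$, and $\varepsilon\rho^6$ is as small as we wish. Assume, for a contradiction, that either $\delta=0$, or $\delta\le g^{2\nu}$ and $NgL\le1/4$.

**Step 1: a cut near the equator.** Deleting the first bond changes $\psi(L)$ by at most $gL$ and leaves spin 1 in $|0\rangle$. Hence $|\langle1|0'\rangle|\le gL+\delta$, and we may take $|0'\rangle=|0\rangle+O(\varepsilon^2)$. In particular, the curve crosses the equator at some time $t_0\ge\pi/2$.

The function $\beta(t)=\langle1|\mathbf n(t)\cdot\boldsymbol\sigma|0\rangle$ is 1-Lipschitz, with $|\beta|\le1=|\beta(t_0)|$. Therefore $|\int_{t_0-1/2}^{t_0}\beta^2dt|\ge1/4$. Rescale time to $[0,1]$, which replaces $g$ by $\varepsilon^2$. One of the two endpoints then gives a time $t_*$ with

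$$\Big|\int_0^{t_*}\beta^2dt\Big|\ge\frac1{8L}.\tag{2}$$

Let $\psi_1=\psi(t_*)$, and let $\psi_2$ be the target evolved backward to $t_*$. Up to a phase, these states are at distance $\delta$.

**Step 2: transfer operators.** For $\psi_1$, let $\mathcal F$ be the $L^2$ space of finite subsets $\mathbf t$ of $[0,t_*]$. The measure is Lebesgue measure on ordered tuples, with unit mass at $\emptyset$. Let $e$ be the indicator of $\emptyset$, and write $v^Tv'=\int vv'$.

Put $\kappa^2=-i\varepsilon^2$, and let $\sigma(\mathbf t)$ be the time-ordered product of $\mathbf n(t)\cdot\boldsymbol\sigma$ over $t\in\mathbf t$. Grouping the times in the Dyson series by bonds gives

$$\langle s_1\dots s_N|\psi_1\rangle=e^T\mathcal T_{s_1}\cdots\mathcal T_{s_N}e,\qquad \mathcal T_s(\mathbf t,\mathbf t')=\kappa^{|\mathbf t|+|\mathbf t'|}\langle s|\sigma(\mathbf t\cup\mathbf t')|0\rangle .$$

For $\psi_2$ the same formula holds on $[t_*,1]$, with $\kappa^2=+i\varepsilon^2$, reversed ordering, and the ket $|0'\rangle$. We treat the two cases together. The kernels are symmetric, and the block between $k$-point and $l$-point sets has Hilbert–Schmidt norm at most $\varepsilon^{k+l}/\sqrt{k!\,l!}$.

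Let $K$ act on the one-point sector, with kernel $\overline{\beta(t_>)}\beta(t_<)$ for $\psi_1$ and $\overline{\beta(t_<)}\beta(t_>)$ for $\psi_2$. Here $t_>$ and $t_<$ are the later and earlier arguments. Set $h=\mathcal T_0e=e+O(\varepsilon)$. Inserting $|0\rangle\langle0|+|1\rangle\langle1|$ in the $(1,1)$ block gives

$$\mathcal T_0=hh^T/h(\emptyset)+\kappa^2K+O(\varepsilon^3).$$

Thus $\mathcal T_0$ has a simple eigenvalue $\zeta=1+O(\varepsilon^2)$. Its spectral projection is $Q=pp^T=hh^T/(h^Th)+O(\varepsilon^2)$, where $p=e+O(\varepsilon)$.

We have $(1-Q)h=O(\varepsilon^2)$, $Ke=0$ and $\mathcal T_1p=\kappa\beta+O(\varepsilon^2)$. It follows that

$$\mathcal K:=\frac{(1-Q)\mathcal T_0(1-Q)}{\zeta\kappa^2}=K+O(\varepsilon),\qquad v:=\frac{(1-Q)\mathcal T_1p}{\zeta\kappa}=\beta+O(\varepsilon).\tag{3}$$

**Step 3: two generating functions.** Let $a_\emptyset$, $a_i$, $a_{ij}$ be the amplitudes with $|1\rangle$ exactly at the listed sites. Take $i=2\nu+1$ and $j=i+r$, with $1\le r\le\nu$. At least $2\nu$ sites lie on each side of this pair. Since $\mathcal T_0/\zeta=Q+\kappa^2\mathcal K$,

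$$\frac{a_{ij}}{a_\emptyset}-\frac{a_ia_j}{a_\emptyset^2}=\kappa^{2r}v^T\mathcal K^{r-1}v+O\big((C\varepsilon^2)^{2\nu}\big).$$

If $\delta=0$, the left side is the same for $\psi_1$ and $\psi_2$. In the other case $|\langle\mathbf 0|\psi_1\rangle|\ge3/4$, so the two values differ by $O(\delta)=O(\varepsilon^{4\nu})$.

Using subscripts for the two states, define

$$f_1(z)=z\,v_1^T(1-z\mathcal K_1)^{-1}v_1,\qquad f_2(z)=-z\,v_2^T(1+z\mathcal K_2)^{-1}v_2 .$$

The two values of $\kappa^2$ are opposite, so the Taylor coefficients up to order $\nu$ differ by at most $(C\varepsilon^2)^\nu$. This gives (iii).

**Step 4: bounds in half-planes.** In both cases,

$$2\operatorname{Re}\langle y,Ky\rangle=|\beta^Ty|^2+|\langle\beta,y\rangle|^2 .$$

Hence $\|(1+zK)^{-1}\|\le|z|/\operatorname{Re}z$ for $\operatorname{Re}z>0$. Let $y=(1+zK)^{-1}\beta$ and take the inner product of $\beta/z=y/z+Ky$ with $y$. Since $2|\langle y,\beta\rangle|/|z|\le|\langle y,\beta\rangle|^2+|z|^{-2}$, the real part gives

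$$2\operatorname{Re}z\,\|y\|^2+|z\beta^Ty|^2\le1.\tag{4}$$

Now let $|z|\le\rho$ and $\operatorname{Re}z\ge\eta$. By Eq. (3) and a Neumann series, $1+z\mathcal K$ has an inverse of norm at most $2\rho/\eta$. Moreover $\tilde y=(1+z\mathcal K)^{-1}\beta$ satisfies $\|\tilde y\|\le2\|y\|\le2\eta^{-1/2}$. By symmetry of the kernels,

$$\beta^T(\tilde y-y)=-z\,y^T(\mathcal K-K)\tilde y .$$

Replacing $(K,\beta)$ by $(\mathcal K,v)$ therefore changes $z\beta^Ty$ by $O(\varepsilon\rho^2/\eta)=O(\varepsilon\rho^6)$. With Eq. (4), this proves the half-plane bounds in (i). The bound on $|z|\le1/4$ follows from $\|\mathcal K\|\le2$ and $\|v\|^2\le2$.

**Step 5: denominators.** Cut the time interval into $k$ equal parts. The off-diagonal blocks of $K$ have total rank at most $2k$, and the diagonal blocks have norm at most $1/k$. So the $j$th singular value of $\mathcal K$ is at most $C/j+C\varepsilon$.

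Write $\mathcal K=F+E$, where $F$ keeps the first $\lceil C\rho\rceil$ singular values and $\|E\|\le1/(32\rho)$. For $f_1$, take

$$D_1(z)=\det[1-z(1-zE)^{-1}F].$$

Replacing $F$ by $F+vv^T$ turns this determinant into $D_1(1-f_1)$. In $|z|<16\rho$, both determinants are bounded by $\prod_{j\le C\rho}(1+C\rho/j)\le e^{C\rho}$. The same argument with $-z$ treats $f_2$. This gives (ii) with an absolute $C_0$.

Lemma 1 now yields $|f_1'(0)|\le1/(32L)$. But $f_1'(0)=v_1^Tv_1=\int_0^{t_*}\beta^2dt+O(\varepsilon)$, which contradicts Eq. (2). ∎

## IV. Sweep-and-loop charging protocol

Throughout the construction we assume $g\le cN^{-3}$, with $c$ sufficiently small.

### A. Averaging and the sweep

Fix an integer $k_*\ge2$. Convolve a unit step with $k_*+1$ normalized boxes whose widths are proportional to $1,\frac12,\dots,\frac1{k_*+1}$ and sum to 1 [21]. The result is a monotone $C^{k_*}$ ramp from 0 to 1. Differentiating the first $k$ boxes bounds its $k$th derivative by $k!\,(C\log k_*)^k$.

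From such ramps we build *envelopes* $s:\mathbb R\to[0,1]^d$, with $d\le2$. An envelope is constant on each of $(-\infty,L/4]$ and $[3L/4,\infty)$, and satisfies

$$|s^{(k)}|\le k!\,(C\log k_*/L)^k,\qquad1\le k\le k_*.\tag{5}$$

**Lemma 2.** *Let $F(s,t)$ be matrix valued, measurable in $t$, and periodic in $t$ with period $p\le L/16$. Assume it is analytic in $s$ within distance 1 of $[0,1]^d$, has norm at most $C/L$ there, and equals $H_Z$ at both end values of the envelope. Let $t^*$ denote either $t$, or $t$ rounded down to a multiple of $p/q$ for a fixed integer $q$. Let $W(a)$ be the propagator of $F(s(t^*-a),t)$ over $[0,L]$, and put*

$$V(a)=e^{-iaH_Z}W(a)e^{iaH_Z}.$$

*Then $V(a+p)=V(a)$ for $|a|\le p$, and the Fourier coefficients of $V$ obey*

$$\|V_m\|\le C\Big(\frac{Ckp\log k_*}{|m|L}\Big)^k,\qquad m\ne0,\quad1\le k\le k_*.$$

The proof is in Appendix B.

**Proposition 2.** *Let $k\ge1$ be an integer and $L=C_2k\log(kN)$, where $C_2$ is a large absolute constant. If $NgL\le1$, there is a protocol of duration $L$ with $\mathbf n(L)=-\hat z$ and*

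$$\|\Pi_m\psi(L)\|\le Ce^{-km},\qquad1\le m\le N.$$

*Proof.* Let $s$ rise from 0 to 1, with $k_*=kN$, and take the spiral

$$\mathbf n=\big(\sin\pi s\,\cos\tfrac t2,\ \sin\pi s\,\sin\tfrac t2,\ \cos\pi s\big).$$

Its speed is at most 1. Apply Lemma 2 with $p=4\pi$ and $t^*=t$. A time shift of the fast phase is a rotation, so $V(a)=R_{a/2}V(0)R_{a/2}^\dagger$. Hence $\Pi_m\psi(L)=V_{-m}|\mathbf 0\rangle$. Use the bound of the lemma with $km$ in place of $k$. ∎

### B. Loops that address one configuration

Near the pole write $\mathbf n=(\mathbf b,\sqrt{1-|\mathbf b|^2})$. A *loop* is a Lipschitz plane curve $\mathbf b(t)$ that starts and ends at 0. It obeys the speed bound if $|\mathbf b|,|\dot{\mathbf b}|\le1/2$. Since $H(-\mathbf n)=H(\mathbf n)$, loops can equally be run at $-\hat z$, after the sweep.

Fix $1\le M\le N$, and put $\theta=g^{4M}$ and $\mu=\theta^9$. For a Pauli string $P\ne1$, let $l(P)$ be its last nontrivial site. Let $d(P)$ be the number of its $X,Y$ letters, increased by 2 if its last letter is $Z$. Define

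$$w(P)=\theta^{-l(P)}\mu^{d(P)-2l(P)},\qquad\hat P=P/w(P),\qquad\Big\|\sum_Po_P\hat P\Big\|_w=\sum_P|o_P|.$$

Maps on traceless operators are measured in the induced norm.

Consider a bond operator $\sigma^a_j\sigma^{a'}_{j+1}$ with $r\in\{0,1,2\}$ transverse letters. Its commutator with $P$ is either 0 or $\pm2iP'$, for a string $P'$. There are three cases.

- **The string is extended.** Then $j=l(P)$. The old last letter, the letter $a$ and their product are $X,Y,Z$ in some order. Whichever of them is $Z$, the value of $d$ grows by $2-r$. Hence $w(P')/w(P)=\theta^{-1}\mu^{-r}$.
- **The last site is unchanged.** Then $d$ changes by at most $r$, so the ratio is at most $\mu^{-r}$.
- **The string is shortened.** This reverses an extension, so the ratio is at most 1.

Suppose that $|\mathbf b|\le\Lambda\mu$, with $\Lambda\ge1$, and let $\mathcal D=i[H(\mathbf n),\cdot\,]$. The extensions of type $r$ contribute $O(g\Lambda^r/\theta)$ to $\mathcal D$. All other terms together contribute $O(Ng\Lambda^2)$. In particular,

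$$\|\mathcal D\|_w\le Cg\theta^{-3}\qquad\text{when }|\mathbf b|\le\theta^8.\tag{6}$$

A *probe* of a loop is a real function $v(t)$ that vanishes at its ends. Perturb $\mathbf b$ by $(zv(t),0)$. We call $O$ a *response* to the probe if the propagator $G$ of the loop satisfies

$$\partial_zG|_{z=0}=-iG\,(O+\mathcal MO\mathcal M).$$

**Lemma 3.** *For every nonempty set $S$ of at most $M$ sites, there are a loop $\gamma_S$ and a probe $v_S$ with the following properties. The loop has $|\mathbf b|\le\theta^8$, $|\dot{\mathbf b}|\le1/4$ and duration at most $g^{-M}\theta^7$. The probe has $|v_S|+|\dot v_S|\le C2^N$ and response*

$$\lambda_S(\hat P_S+E_S),\qquad|\lambda_S|\ge\theta^{CN},\qquad\|E_S\|_w\le\theta^{1/2},$$

*where the $X,Y$ letters of $P_S$ occupy exactly $S$.*

The proof is in Appendix C.

### C. Loops that correct up to $M$ wrong spins

Let $\mathcal H_M$ be the reflection-symmetric part of the range of $\Pi_{[1,M]}=\Pi_1+\dots+\Pi_M$. Set

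$$B=g^{-C_3N},\qquad\delta_0=\exp(-g^{-4/5}),$$

where $C_3$ is a large absolute constant. Since $N^2\le g^{-2/3}$, we have $\delta_0\le g^{CN^2}$ for any fixed $C$, once $c$ is small enough.

**Proposition 3.** *There is a family of admissible loops of duration at most 1, indexed by the vectors $\xi\in\mathcal H_M$ with $u:=B^M\|\xi\|\le1/2$. Their propagators $G(\xi)$ are continuous in $\xi$ and satisfy $\|G(\xi)-\sum_{j\ge0}G_j(\xi)\|\le\delta_0$, where:*

*(i) $G_0$ does not depend on $\xi$, and $\|G_j(\xi)\|\le u^j$ for all $j\ge0$;*

*(ii) $G_j$ commutes with $\mathcal M$, and $\Pi_mG_j\Pi_k=0$ if $|m-k|>jM$;*

*(iii) $(1-\Pi_0)G_1(\xi)|\mathbf 0\rangle=\xi$.*

*Proof.* **The loop.** Concatenate the at most $N^M$ loops $\gamma_S$ into one block $\mathbf b_0$, and extend each probe by zero. Repeat the block $q\lfloor1/g\rfloor$ times, where $q=2N+1$. The total duration is at most $g^{-2M-2}\theta^7\le\theta^6$.

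In block number $j$, use the curve

$$s_1\mathbf b_0+s_2\sum_S\operatorname{Re}\big(z_Se^{i|S|\varphi_j}\big)(v_S,0),$$

rotated in the plane by $\varphi_j=2\pi j/q$. Here $z=(z_S)$ are complex parameters.

The pair $(s_1,s_2)$ is an envelope with $k_*=\lfloor g^{-9/10}\rfloor$, evaluated at the start of the block. Each component rises monotonically from 0 to 1, stays there for a fixed fraction of the duration, and falls monotonically to 0. We arrange that $s_1=1$ on the support of $s_2$. The loop is admissible when $\|z\|_\infty\le r_0:=c2^{-N}$. Call its propagator $U(z)$.

**The selection rule.** Apply Lemma 2 with a period of $q$ blocks and $k=k_*$. It shows that $U(z)$ is within $\delta_0$ of the mean $V_0(z)$. This remains true, and both operators remain bounded by $C$, when $\operatorname{Re}z_S$ and $\operatorname{Im}z_S$ take complex values of modulus at most $r_0$.

Expand $V_0(z)=\sum_jG_j(z)$ in homogeneous polynomials of $z,\bar z$. Cauchy's estimate gives

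$$\|G_j(z)\|\le C(\|z\|_\infty/r_0)^j,\qquad\|G_1(z)-dU_0(z)\|\le\delta_0\|z\|_\infty/r_0,\tag{7}$$

where $dU_0$ is the differential at $z=0$. As an average of unitaries, $G_0$ is a contraction.

A shift by one block is a rotation by $\varphi_1$ combined with $z_S\mapsto z_S'=e^{-i|S|\varphi_1}z_S$. Averaging over the shift $a$ of Lemma 2 gives

$$V_0(z')=R_{\varphi_1}V_0(z)R_{\varphi_1}^\dagger .$$

So the coefficient of a monomial of degree $j$ changes the number of flipped spins by an amount congruent modulo $q$ to an integer in $[-jM,jM]$. For $jM<N$ the congruence is an equality, because $q>2N$. For $jM\ge N$ there is nothing to prove. This gives (ii).

**The linear term.** In block $j$, undo the rotation by $\varphi_j$. By Eq. (6), conjugation by the evolution preceding any $\gamma_S$ is then $1+O(g\theta^3)$ in the weighted norm. Hence $dU_0(z)=-iU(0)[\mathcal O(z)+\mathcal M\mathcal O(z)\mathcal M]$, with

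$$\mathcal O(z)=\sum_{j,S}s_2(j)\operatorname{Re}\big(z_Se^{i|S|\varphi_j}\big)\lambda_S\,R_{\varphi_j}(\hat P_S+E_{Sj})R_{\varphi_j}^\dagger,\qquad\|E_{Sj}\|_w\le2\theta^{1/2}.$$

The vectors $\hat P_S|\mathbf 0\rangle$ form a basis of the range of $\Pi_{[1,M]}$. Give this range the $\ell^1$ norm in that basis. Any string $P$ whose $X,Y$ letters occupy $S$ has $w(P)\ge w(P_S)$, because $P_S$ ends at $\max S$ (Appendix C). So $O\mapsto\Pi_{[1,M]}O|\mathbf 0\rangle$ is a contraction, and rotations act on the range isometrically.

Let $\bar s=\sum_js_2(j)\ge cq/g$. Summation by parts gives $|\sum_js_2(j)e^{-2i|S|\varphi_j}|\le2q$. Therefore

$$\Pi_{[1,M]}\mathcal O(z)|\mathbf 0\rangle=\frac{\bar s}2\sum_S\lambda_Sz_S\hat P_S|\mathbf 0\rangle$$

up to a relative $\ell^1$ error $O(g+\theta^{1/2})$. This real-linear map is thus invertible. All weights lie between $\theta^{CN}$ and $\theta^{-CN}$, so its inverse has norm at most $\theta^{-CN}$ from the Hilbert norm to $\|\cdot\|_\infty$.

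The operator $G_0$ preserves $\mathcal H_M$ and is within $\delta_0$ of the unitary $U(0)$. Given $\xi\in\mathcal H_M$, solve $\Pi_{[1,M]}\mathcal O(z)|\mathbf 0\rangle=iG_0^{-1}\xi/2$. By Eq. (7) and (ii), the vector $(1-\Pi_0)G_1(z)|\mathbf 0\rangle$ lies in $\mathcal H_M$ and differs from $\xi$ by at most $\delta_0\theta^{-CN}\|\xi\|\le\|\xi\|/2$.

A Neumann series now gives a real-linear map $z(\xi)$ that satisfies (iii), with $\|z(\xi)\|_\infty\le\theta^{-CN}\|\xi\|$. For large $C_3$, Eq. (7) gives (i), and $u\le1/2$ implies $\|z(\xi)\|_\infty\le r_0$. ∎

## V. Minimum time for full charging

We remove the errors of the sweep in order of increasing number of wrong spins. Define the thresholds

$$\omega_m=B^{-2m\log_2(8N/m)}\quad(1\le m\le N),\qquad\omega_m=\omega_N\quad(m>N).$$

They are nonincreasing and satisfy $\omega_M\le B^{-6M}$ for $M\le N$. Also,

$$\omega_a\,\omega_M\le B^{-4M}\omega_{a+M}\qquad(a\ge M,\ M\le N).\tag{8}$$

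For $a>N$ this is immediate. For $a\le N$ it follows from $a\log_2(1+M/a)+M\log_2(1+a/M)\ge2M$, since $m\log_2(8N/m)$ increases on $(0,2N]$.

We shall obtain, successively for $M=1,\dots,N$, a reflection-symmetric state $\psi$ with

$$\|\Pi_m\psi\|\le\frac MN\,\omega_{\max(m,M)},\qquad1\le m\le N.\tag{9}$$

In particular, $\psi_0=\langle\mathbf 0|\psi\rangle$ has modulus at least $1/2$.

**The sweep.** Proposition 2 with $k=\lceil C\log B\,\log(8N)\rceil$ gives Eq. (9) for $M=1$. The duration is $L\le CN\log^3(1/g)$. The hypothesis $NgL\le1$ holds because $N^2g\le g^{1/3}$.

**From $M$ to $M+1$.** Apply the loop of Proposition 3 with

$$\xi=-G_0\Pi_{[1,M]}\psi/\psi_0 .$$

Then $u\le2NB^M\omega_M\le1/2$. Put $\chi=2NB^{-3M}$. By Eq. (8), $u\,\omega_a\le\chi\,\omega_{a+M}$ for $a\ge M$.

Fix $m\ge1$ and write $\omega=\omega_{\max(m,M+1)}$. We expand $\Pi_mG(\xi)\psi$ into the terms $\Pi_mG_j\Pi_k\psi$.

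- For $m\le M$, the terms $(j,k)=(0,m)$ and $(1,0)$ cancel. For $m>M$, their sum has norm at most $M\omega/N$.
- For $j,k\ge1$, a term vanishes unless $m\le k+jM$. Its norm is then at most $u^j\omega_{\max(k,M)}\le\chi^j\omega$.
- For $k=0$ and $j\ge2$, a term vanishes unless $m\le jM$. Its norm is then at most $u^j\le2NB^M\chi^{j-1}\omega$.

The last two groups sum to at most $12N^2B^{-2}\omega\le\omega/(2N)$. The remainder is at most $\delta_0\le\omega_N/(2N)$. So Eq. (9) holds for $M+1$.

**The last loop.** For $M=N$, Eq. (9) gives $\|(1-\Pi_0)\psi\|\le N\omega_N$. On the ball $\|\xi\|\le3N\omega_N$ in $\mathcal H_N$, consider the continuous map

$$\Phi(\xi)=\xi-(1-\Pi_0)G(\xi)\psi/\psi_0 .$$

It takes values in $\mathcal H_N$. On this ball $u^2\le9N^2B^{-4N}\omega_N$, so Proposition 3 gives

$$\|\Phi(\xi)\|\le2u^2+\delta_0+2N\omega_N\le3N\omega_N .$$

By Brouwer's theorem, $\Phi$ has a fixed point. There $(1-\Pi_0)G(\xi)\psi=0$, which is exact full charging.

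*Proof of the Theorem.* The $N$ loops add at most $N$ to the duration of the sweep, which proves (b). Part (a) and the lower bound in (c) follow directly from Proposition 1.

For the upper bound in (c), use (b) if $\log(1/\delta)>N\log^2(1/g)$. Otherwise use the sweep alone, with $k=\lceil\log(C/\delta)\rceil$. Its duration is at most $C\log(1/\delta)\log(1/g)$, and $NgL\le1$ as before. ∎

## VI. Conclusion

We determined, up to a factor $\log^3(\Omega_0/J)$, the minimum time for fully charging an open Ising chain with a bounded global field of arbitrary phase, in the regime $\Omega_0\ge CN^{13}J$. For every $N$ this time tends to zero as the field grows. However, it exceeds the time for uncoupled spins by a factor at least proportional to $N$, no matter how weak the coupling is.

We did not optimize the exponents 13 and 3, and the problem remains open at fixed $\Omega_0/J$ as $N\to\infty$. The correcting loops vary on very short time scales, so the exact protocol establishes what an amplitude bound alone permits. The lower bounds remain valid under any further restriction on bandwidth, and the sweep is slowly varying in the frame rotating with the longitudinal field.

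## Appendix A: Proof of Lemma 1

Constants here may depend on $C_0$, but not on $\nu$.

**The two functions are close on a line.** Put $D=D_1D_2$ and $h=D(f_1-f_2)$. By (ii) and (iii), the Taylor coefficients of $h$ of order $r\le\nu$ are at most $\nu e^{C\rho}\rho^{-3\nu}$. The others are at most $e^{C\rho}(16\rho)^{-r}$. Hence

$$|h(z)|\le e^{C\rho}(|z|/\rho)^\nu,\qquad1/8\le|z|\le\rho .$$

By Jensen's formula, $D$ has $k\le C\rho$ zeros $z_j$ in $|z|\le4\rho$. The function $D/\prod_j[(z-z_j)/\rho]$ has no zeros there, is bounded by $e^{C\rho}$, and has modulus at least $4^{-k}$ at the origin. By Harnack's inequality, its modulus is at least $e^{-C\rho}$ in $|z|\le\rho$.

Take $C_1$ so large that $\nu\ge\max(\rho,4k)$. On the annulus we then have

$$\min(1,|f_1-f_2|)\le|f_1-f_2|^{2/\nu}\le C\frac{|z|^2}{\rho^2}\prod_j\Big(\frac{\rho}{|z-z_j|}\Big)^{2/\nu}.$$

The exponents sum to at most $1/2$. By Hölder's inequality, the product has integral at most $C\rho$ along any segment of length $2\rho$. For $\Gamma=\{\operatorname{Re}z=\eta,\ 1/8\le|z|\le\rho\}$ this gives

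$$\int_\Gamma\min(1,|f_1-f_2|)\,\frac{|dz|}{|z|^2}\le\frac C\rho.\tag{A1}$$

**Crossing the strip.** Apply Jensen's formula to $D_1f_1-aD_1$. It shows that $f_1$ takes a value $a\ne0$ at most $C[\rho+\log(1+1/|a|)]$ times in $|z|<2\rho$. Integrate over $a$ with respect to spherical area. The spherical derivative $f_1^\#=|f_1'|/(1+|f_1|^2)$ then satisfies $\iint_{|z|<2\rho}(f_1^\#)^2\le C\rho$.

Let $\operatorname{dist}$ denote chordal distance. The Cauchy–Schwarz inequality gives

$$\int_{-\rho}^\rho\operatorname{dist}\big(f_1(-\eta+iy),f_1(\eta+iy)\big)\,dy\le C\sqrt{\eta\rho}\,\sqrt\rho=\frac C\rho.\tag{A2}$$

**The contour.** Start from $2\pi if_1'(0)=\oint_{|z|=1/8}f_1z^{-2}dz$. Drop the arcs with $|\operatorname{Re}z|<\eta$, and replace $f_1$ by $f_2$ on the right arc. By (i) and (iii), the error is $O(\eta+2^{-\nu})$.

Push each remaining arc to $|z|=\rho$ within its own half-plane. The outer arcs contribute $O(1/\rho)$. What remains is the integral over $\Gamma$ and its mirror image $z'=-\bar z$, traversed in opposite directions. Since $|z^{-2}-z'^{-2}|\le C\eta|z|^{-3}$, it suffices to bound

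$$\int_\Gamma|f_2(z)-f_1(z')|\,\frac{|dz|}{|z|^2}.$$

Both values have modulus at most 2, so their distance is comparable to their chordal distance. Apply the triangle inequality through $f_1(z)$. Equations (A1) and (A2) then bound the integral by $C/\rho$. ∎

## Appendix B: Proof of Lemma 2

Increasing $a$ by $p$ delays the Hamiltonian by one period. Near both ends the Hamiltonian equals $H_Z$, so $W(a+p)=e^{ipH_Z}W(a)e^{-ipH_Z}$. This proves periodicity.

To bound derivatives at a point $a_0$, replace $s(t^*-a)$ by its Taylor polynomial of degree $k_*$ in $a-a_0$. The first $k_*$ derivatives of $V$ at $a_0$ do not change. By Eq. (5), the polynomial stays within distance 1 of $[0,1]^d$ for complex $|a-a_0|\le cL/\log k_*$.

On this disc the modified $V$ is analytic, and it is bounded by $C$ because $L\|F\|\le C$. Cauchy's estimate gives $\|V^{(k)}(a_0)\|\le Ck!\,(C\log k_*/L)^k$. Integrating by parts $k$ times in the Fourier integral completes the proof. ∎

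## Appendix C: Proof of Lemma 3

**Elementary loops.** We use three kinds of loop, each of duration $\tau=\theta^7$. They move along straight lines at speed $1/4$ between resting points.

- The *idle* loop rests at 0.
- The *hopping* loop $\mathrm h$ rests for equal times at $(\theta^8,0)$ and $(0,\theta^8)$.
- The *branching* loops $a_\pm$, for $a\in\{x,y\}$, rest at $\pm\mu$ on the $a$ axis.

Travel takes a fraction $O(\theta)$ of the duration.

Let $\mathcal E_{aa'}$ send $\hat P$ to $\pm\hat P'$ when $i[\sigma_l^a\sigma_{l+1}^{a'},P]=\pm2P'$ with $l=l(P)<N$, and to 0 otherwise. Put

$$\mathcal E_{\rm h}=\mathcal E_{xx}+\mathcal E_{yy},\qquad\mathcal E_a=\mathcal E_{za}+\mathcal E_{az}.$$

Up to signs, these maps act on the last letter as follows:

$$\mathcal E_{\rm h}:\ X\to ZY,\ \ Y\to ZX;\qquad\mathcal E_x:\ X\to YX;\qquad\mathcal E_y:\ Y\to XY.\tag{C1}$$

Clearly $\|\mathcal E_a\|_w\le2$. The map $\mathcal E_{\rm h}$ sends a string ending in $Z$ to two strings ending in $X$ or $Y$, and after that Eq. (C1) applies. So $\|\mathcal E_{\rm h}^j\|_w\le2$ for all $j$.

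For a loop $\gamma$ write $I_\gamma=\int\mathcal D\,dt$. The estimates preceding Eq. (6) give

$$I_{\rm h}=g\theta^4[\mathcal E_{\rm h}+O(N\theta)],\qquad I_{a_+}-I_{a_-}=4g\theta^6[\mathcal E_a+O(N\theta)].\tag{C2}$$

For idle and branching loops, $I_\gamma=O(g\theta^6)$.

Let $\mathcal A_\gamma O=G_\gamma^\dagger OG_\gamma$, where $G_\gamma$ is the propagator. If $\gamma$ consists of at most $g^{-M}$ elementary loops, Eq. (6) and the Dyson series give

$$\mathcal A_\gamma=1+I_\gamma+O(g\theta^7).\tag{C3}$$

If $\gamma$ with response $O$ is followed by a loop with response $O'$, the total response is $O+\mathcal A_\gamma O'$.

**Starting at the end of the chain.** Probe the idle loop, measuring time from its midpoint. The first-order perturbation is $gv(t)\sum_jX_jh_j$, where $h_j$ is the sum of $Z$ over the neighbours of $j$. We have

$$e^{itH_Z}X_jh_je^{-itH_Z}=[X_j\cos(2gh_jt)-Y_j\sin(2gh_jt)]h_j .$$

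Choose $v=\ddot\phi+16g^2\phi$, with $\phi(t)=\tau^3\phi_0(t/\tau)$. Here $\phi_0\not\equiv0$ is a fixed smooth odd function, supported in $(-\frac12,\frac12)$, with $t\phi_0(t)\ge0$.

At interior sites $h_j\in\{0,\pm2\}$, and the integral against $v$ vanishes exactly. At the two ends $h_j=\pm1$, and the result is

$$-12g^3\Big(\int\phi(t)\sin(2gt)\,dt\Big)(Y_1+Y_N).$$

Conjugating to the start of the loop gives a response $\lambda[\hat Y_1+O(\theta)]$, with $|\lambda|\ge cg^4\tau^5$. Also $|v|+|\dot v|\le C$.

**Hopping.** Suppose that $\gamma$ with probe $v$ has response $O$. Repeat the pair $\gamma\,\mathrm h$ exactly $\ell+1$ times, where $0\le\ell<N$. In copy $j=0,\dots,\ell$, use the probe $(-1)^{\ell-j}\binom\ell jv$. By Eqs. (C2) and (C3), the new response is

$$(\mathcal A_{\gamma\mathrm h}-1)^\ell O=(n_{\rm h}g\theta^4)^\ell\,[\mathcal E_{\rm h}^\ell+O(N^2\theta)]\,O,$$

where $n_{\rm h}\ge1$ is the number of hopping loops in $\gamma\,\mathrm h$. We used that the powers of $\mathcal E_{\rm h}$ are bounded, and that the other loops contribute $O(g^{1-M}\theta^6)=O(g\theta^5)$ to $I_{\gamma\mathrm h}$.

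**Branching.** Use the sequence $\gamma\,a_-\,\gamma\,a_+\,\gamma$, with probes $v,-2v,v$. The terms $I_\gamma$ cancel, and the new response is

$$(1-2\mathcal A_{\gamma a_-}+\mathcal A_{\gamma a_-\gamma a_+})O=4g\theta^6[\mathcal E_a+O(N\theta)]\,O .$$

**Building the string.** Let $S=\{i_1<\dots<i_m\}$. Start from $Y_1$ and hop to $i_1$. Branch along the axis of the current last letter, hop to $i_2$, and continue in this way until $i_m$ is reached. By Eq. (C1), the leading term is a single string $P_S$. It ends at $i_m$ and has its $X,Y$ letters exactly on $S$.

There are fewer than $2M$ operations, and each leading map has norm at most 2. The accumulated relative error is therefore at most $CM4^MN^2\theta\le\theta^{1/2}$.

Hopping multiplies the number of elementary loops by at most $2N$, and branching by at most 5. Their final number is at most $(10N)^M\le g^{-M}$, which justifies Eq. (C3) and gives the stated duration. There are fewer than $N$ extensions in total. Hence $|\lambda_S|\ge\theta^{CN}$, and the probe grows by a factor of at most $2^N$. ∎

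## References

[1] R. Alicki and M. Fannes, Phys. Rev. E **87**, 042123 (2013).

[2] F. Campaioli *et al.*, Rev. Mod. Phys. **96**, 031001 (2024).

[3] T. P. Le, J. Levinsen, K. Modi, M. M. Parish, and F. A. Pollock, Phys. Rev. A **97**, 022106 (2018).

[4] J.-Y. Gyhm, D. Šafránek, and D. Rosa, Phys. Rev. Lett. **128**, 140501 (2022).

[5] W. Sun, G. Lu, and Y. Jin, arXiv:2605.16935.

[6] F. Mazzoncini *et al.*, Phys. Rev. A **107**, 032218 (2023).

[7] V. Evangelakos, E. Paspalakis, and D. Stefanatos, *Fast charging of an Ising spin pair quantum battery using optimal control*, arXiv:2412.17087.

[8] V. Evangelakos, E. Paspalakis, and D. Stefanatos, *Rapid charging of a two-qubit quantum battery by transverse field amplitude and phase control* (2025).

[9] H.-Y. Hu *et al.*, arXiv:2508.19075.

[10] M. Werner, arXiv:2607.01227.

[11] P. Sengupta and L. P. Pryadko, Phys. Rev. Lett. **95**, 037202 (2005).

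[12] K. Khodjasteh, D. A. Lidar, and L. Viola, Phys. Rev. Lett. **104**, 090501 (2010); L. Kim and M. Marvian, arXiv:2603.15502.

[13] X. Wang *et al.*, Nat. Commun. **3**, 997 (2012).

[14] R. Killip and R. Sims, J. Math. Phys. **47**, 062102 (2006).

[15] M. C. Bañuls, M. B. Hastings, F. Verstraete, and J. I. Cirac, Phys. Rev. Lett. **102**, 240603 (2009).

[16] C. Remling, *Spectral Theory of Canonical Systems* (De Gruyter, 2018).

[17] A. I. Neishtadt, J. Appl. Math. Mech. **48**, 133 (1984); G. Nenciu, Commun. Math. Phys. **152**, 479 (1993).

[18] H. J. Sussmann, SIAM J. Control Optim. **25**, 158 (1987).

[19] S. Lloyd, Science **261**, 1569 (1993); R. Raussendorf, Phys. Rev. A **72**, 052301 (2005).

[20] G. Lebeau and L. Robbiano, Commun. Partial Differ. Equ. **20**, 335 (1995).

[21] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1983), Sec. 1.3.
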